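# Characterization of the Worst-Case Complexity of Computing Finite Blocklength Rates of Colored Noise Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of computing the best coding rate of the additive colored Gaussian noise (ACGN) channel at a blocklength $n$ given in binary. The error probability, a rational power constraint and a strictly positive, polynomial time computable noise power spectral density (p.s.d.) are fixed. For $0<\delta<1/2$, this rate can always be approximated within $n^{-\delta}$ in polynomial space. We show that the task can be PSPACE-complete even when the capacity is known in closed form. For every rational $\alpha\in(0,1/4)$ we construct such a channel with an $\alpha$-Hölder noise p.s.d., capacity $\frac12\ln2+\frac18$, and a polynomial time computable capacity-achieving p.s.d. Approximating its best rate within $n^{-\delta}$ is PSPACE-complete for $2\alpha<\delta<1/2$. The exponent $2\alpha$ is sharp, since for $\delta<2\alpha$ the capacity itself is a valid approximation at all large $n$. The same threshold holds for the $n$-block water pouring capacity.

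## I. Introduction

The capacity of the band-limited ACGN channel is given by water pouring on the noise p.s.d. [3], [4]. It is a limit over long blocks. A code of length $n$ meets only an $n\times n$ section of the noise covariance, and its best rate is governed by water pouring on the eigenvalues of this Toeplitz matrix.

Boche, Grigorescu, Schaefer and Poor [1] studied the limit on a Turing machine (TM). They showed that, if $\mathrm{FP}_1\ne\#\mathrm P_1$, a strictly positive polynomial time computable noise p.s.d. can have a capacity, or a capacity-achieving p.s.d., that is not polynomial time computable. They also observed that superpolynomial blocklengths are then needed to come within $2^{-M}$ of capacity. Their subsequent work [2] shows, under the same assumption, that for a suitable channel these blocklengths and the rates achieved at them cannot both be computed in polynomial time. In these results the finite blocklength problem inherits its difficulty from the capacity. We ask whether any difficulty remains when the capacity and the optimal input spectrum are known.

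PSPACE-hardness is known for some related problems. Agarwal [6] considered the feedback capacity of Markov channels, with the channel as input. Singularity of succinctly described matrices is PSPACE-complete [7], [8], but those reductions use the freedom to place a computation graph in the matrix. That freedom is not available here: our matrices are constant along diagonals, and all are sections of one fixed infinite matrix. To our knowledge, no PSPACE lower bound was known in this setting.

We show that one fixed channel at one fixed power can have an elementary capacity and PSPACE-complete finite blocklength rates, with the binary blocklength as the only input. For noise spectra of Hölder exponent below $1/4$, we determine the accuracy exponent at which this becomes possible.

The mechanism is an edge effect. Correlations at lags close to $n$ enter the covariance matrix only through its corners, which are Hankel matrices up to a reflection. We construct Hankel matrices whose singular values reproduce, to first order, the spectrum of a game tree. We then place all instances in one p.s.d. so that second differences in the blocklength separate them.

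Several ingredients are borrowed. Farhi, Goldstone and Gutmann [9] read the value of a game tree from its spectrum near zero. Sums of rank-one Hankel matrices attached to separated points of the disc are classical [10]. Placing instances on shrinking intervals is standard in real complexity theory [13], [14]. We also use circulant approximation [11], a trace inequality of Laptev and Safarov [12], and standard coding bounds [5], [16].

Section II introduces the channel, and Section III poses the questions. Section IV fixes the complexity framework. Section V contains the results, which are discussed in Section VI. Four lemmas are proved in the appendix.

## II. Gaussian Channels at Finite Blocklength

We normalize the bandwidth to $1/2$ and work with the Nyquist samples
$$Y_i=X_i+Z_i,\qquad i=1,\dots,n.$$
The noise is a centered stationary Gaussian process. Its two-sided p.s.d. $N$ is even, $1$-periodic, continuous and strictly positive. Rates are measured in nats per sample.

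Write $e(t)=e^{2\pi it}$, $[t]_+=\max(t,0)$ and $\langle s\rangle=\int_0^1s(f)\,df$. For a continuous real $1$-periodic function $s$, let
$$T_n(s)=[\hat s(a-b)]_{0\le a,b<n},\qquad \hat s(k)=\int_0^1s(f)e(-kf)\,df.$$
This matrix is Hermitian, with eigenvalues in $[\min s,\max s]$. The noise covariance is $T_n(N)$. For a power constraint $P>0$, put
$$W(L)=\langle[L-N]_+\rangle,\qquad W_n(L)=\tfrac1n\operatorname{tr}[L-T_n(N)]_+ .$$
The water levels are defined by $W(L_\infty)=W_n(L_n)=P$, and they lie in $[\min N,\max N+P]$. The capacity and the $n$-block capacity are [3], [4]
$$C=\tfrac12\big\langle[\ln(L_\infty/N)]_+\big\rangle,\qquad C_n=\tfrac1{2n}\operatorname{tr}\big[\ln\big(L_nT_n(N)^{-1}\big)\big]_+ .$$
The capacity-achieving p.s.d. is $[L_\infty-N]_+$.

Fix $\varepsilon\in(0,1)$. Let $\mathcal M_n$ be the largest size of a code with codewords $x\in\mathbb R^n$, $\|x\|^2\le nP$, and average error probability at most $\varepsilon$. The *best rate* at blocklength $n$ is $R_n=\frac1n\ln\mathcal M_n$.

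We will use the dual form of water pouring. Let $\psi(t)=t-1-\ln t$ for $0<t\le1$ and $\psi(t)=0$ for $t>1$. Set
$$\Phi_n(L)=\frac PL+\frac1n\operatorname{tr}\psi\big(T_n(N)/L\big),\qquad \Phi(L)=\frac PL+\langle\psi(N/L)\rangle .$$
We have $\Phi_n(L_n)=2C_n$ and $\Phi_n'(L)=(W_n(L)-P)/L^2$, and likewise for $\Phi$. Hence
$$2C_n=\min_L\Phi_n(L),\qquad 2C=\min_L\Phi(L).\tag{1}$$
Since $W_n$ is convex and $W_n(0)=0$, we have $|W_n(1)-P|\ge P|1-L_n|/L_n$. Integrating $\Phi_n'$ between $L_n$ and $1$ therefore gives, uniformly in $n$,
$$2C_n=P+\tfrac1n\operatorname{tr}\psi(T_n(N))+O\big((W_n(1)-P)^2\big).\tag{2}$$

## III. Problem Formulation

Fix $\varepsilon$, a rational $P>0$, and a strictly positive polynomial time computable p.s.d. $N$. The blocklengths relevant to $M$ digits of the capacity need not be polynomial in $M$, so we write $n$ in binary.

*Question 1:* What is the complexity of approximating $R_n$ and $C_n$, given $n$? Does it become polynomial if the capacity and the capacity-achieving p.s.d. are polynomial time computable?

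At low accuracy one may simply output $C$. This leads to a second question.

*Question 2:* At what accuracy can the finite blocklength problem become harder than its limit?

Both questions are answered in Section V.

## IV. Computability and Complexity Framework

### A. Real functions and complexity classes

A function on a compact interval is *polynomial time computable* if an oracle TM, given access to approximations of the argument, returns the value within $2^{-M}$ in time polynomial in $M$. Such a function has a polynomial modulus of continuity [13]. Its integral is therefore approximated within $2^{-M}$ by a Riemann sum with $2^{\mathrm{poly}(M)}$ terms.

PSPACE is the class of problems decidable in polynomial space, and $\#\mathrm P$ is the class of functions counting the accepting paths of nondeterministic polynomial time TMs. The classes $\mathrm{FP}_1$ and $\#\mathrm P_1$ consist of the polynomial time functions and the $\#\mathrm P$ functions with unary input. One has $\mathrm P\subseteq\mathrm P^{\#\mathrm P}\subseteq\mathrm{PSPACE}$.

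**Definition 1.** To *approximate a sequence $(a_n)$ within $n^{-\delta}$* is to output, given $n$ in binary, a rational number of polynomial length within $n^{-\delta}$ of $a_n$. This task is *PSPACE-hard* if every language in PSPACE is decided by a polynomial time oracle TM whenever its queries receive valid answers. It is *PSPACE-complete* if it can also be performed in polynomial space.

### B. Game trees

A *game tree of depth at most $h$* is a nonempty prefix-closed set $V$ of words over $\{-1,1\}$ of length at most $h$. Its root is the empty word. A vertex is *winning* if it has a losing child in $V$, and *losing* otherwise.

It is PSPACE-complete to decide the truth of a quantified Boolean formula
$$\exists v_1\forall v_2\cdots\forall v_{2k}\ \varphi(v_1,\dots,v_{2k})$$
[15]. Let a binary string $\xi$ encode such a formula, with $2k\le|\xi|$. Let $V(\xi)$ consist of all words of length at most $2k$, together with one child of each satisfying assignment of $\varphi$. Membership in $V(\xi)$ is decidable in polynomial time, and the root is winning exactly when the formula is true. If $\xi$ encodes no formula, $V(\xi)$ consists of the root.

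## V. Complexity Blowup of the Finite Blocklength Rates

We begin with the accuracy that the capacity alone provides. The argument is that of [12].

**Theorem 1.** *Let $N$ be a strictly positive $\alpha$-Hölder p.s.d. with $0<\alpha<1/2$, and let $P>0$. Then*
$$0\le C-C_n=O(n^{-2\alpha}),\qquad R_n=C+O(n^{-2\alpha}+n^{-1/2}).$$

*Proof.* Take an orthonormal eigenbasis of $T_n(N)$, with eigenvalues $\lambda_i$. Let $v_i(f)$ be the trigonometric polynomials with these coefficient vectors. Each $|v_i|^2$ is a probability density under which $N$ has mean $\lambda_i$, and $\sum_i|v_i|^2=n$.

On the range of $N$, the function $g=\psi(\cdot/L)$ is convex, and $g'$ has Lipschitz constant at most $(\min N)^{-2}$. Expand $g$ around $\lambda_i$, integrate against $|v_i|^2$ and sum over $i$. This gives
$$0\le\Phi(L)-\Phi_n(L)\le\frac{n\langle N^2\rangle-\operatorname{tr}T_n(N)^2}{2n(\min N)^2}
=\frac1{2n(\min N)^2}\sum_{j=1}^n\sum_{|k|\ge j}|\hat N(k)|^2 .$$
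By Jackson's theorem the inner sum is $O(j^{-2\alpha})$. The claims follow from (1) and Lemma 1. ∎

Next we bound the complexity from above.

**Theorem 2.** *Let $N$ be a strictly positive polynomial time computable p.s.d., and let $P>0$ be rational.*

1. *$C_n$ can be computed within $2^{-M}$ in space polynomial in $M$ and $\log n$. For $0<\delta<1/2$, $R_n$ can be approximated within $n^{-\delta}$ in polynomial space.*
2. *If $P\ge\max N-\langle N\rangle$, both tasks can be performed in polynomial time with a $\#\mathrm P$ oracle.*

*Proof.* By Lemma 1 the statements about $R_n$ follow from those about $C_n$, with finitely many $n$ handled by a table.

For the first statement, minimize $\Phi_n$ over a grid of mesh $2^{-O(M)}$ in a fixed interval containing all water levels. To evaluate $\Phi_n(L)$, extend $\psi(\cdot/L)$ from a fixed positive interval containing the range of $N$ to a periodic Lipschitz function. Replace this function by a Fejér mean of degree $2^{O(M)}$. Its coefficients, like the entries of $T=T_n(N)$, are computable in polynomial space by Riemann sums.

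It remains to compute $\frac1n\operatorname{tr}e^{itT}$ for $|t|\le2^{O(M)}$. Approximate $e^{itT}$ by $(I+it2^{-j}T)^{2^j}$ with a sufficiently large $j=O(M)$. An entry of this power is obtained by a recursion of depth $j$, each level of which sums $n$ products. All intermediate powers have norm at most $2$, so entrywise errors grow by a factor $O(n)$ per level. Polynomially many bits per level suffice.

In the second statement $L_n=P+\langle N\rangle\ge\max N$, so $2C_n=\ln(P+\langle N\rangle)-\frac1n\operatorname{tr}\ln T$. Approximate the logarithm on the range of $N$ by a Taylor polynomial of degree $O(M)$. In
$$\operatorname{tr}T^k=\sum_{a_1,\dots,a_k}\hat N(a_1-a_2)\cdots\hat N(a_k-a_1),$$
replace each factor by a rounded Riemann sum and expand. The result is an exponentially long sum of polynomial time computable dyadic terms, which a $\#\mathrm P$ oracle evaluates. The same applies to $\langle N\rangle$. ∎

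Our main result shows that the accuracy exponent $2\alpha$ and the polynomial space bound are both sharp.

**Theorem 3.** *Let $\alpha\in(0,1/4)$ be rational and let $P_*=35/64$. There is an $\alpha$-Hölder, polynomial time computable p.s.d. $N_*$ with $1/5\le N_*\le2$ such that the following hold at power $P_*$, for every fixed $\varepsilon\in(0,1)$.*

1. *The capacity is $\frac12\ln2+\frac18$. The capacity-achieving p.s.d. is $[1-N_*]_+$, which is polynomial time computable.*
2. *For $0<\delta<2\alpha$, both $C_n$ and $R_n$ can be approximated within $n^{-\delta}$ in polynomial time.*
3. *For $\delta>2\alpha$, approximating $C_n$ within $n^{-\delta}$ is PSPACE-complete. Approximating $R_n$ within $n^{-\delta}$ is PSPACE-hard, and it is PSPACE-complete if also $\delta<1/2$.*

*Proof.* Write $\Delta^2a(m)=a(m+1)-2a(m)+a(m-1)$. For large $h$, Lemma 4 provides a power of two $K=2^{O(h^2)}$ and a number $\tau=2^{-O(h)}$. It assigns to each game tree $V$ of depth at most $h$ an efficiently computable function $s_V$. In terms of
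$$D(s)=\Delta^2\big(q\mapsto\operatorname{tr}[T_q(s)]_+^2\big)(K),$$
this function satisfies
$$D(s_V+\tau)-2D(s_V)+D(s_V-\tau)=\begin{cases}2\tau^2&\text{if the root is losing,}\\0&\text{if the root is winning.}\end{cases}\tag{3}$$
We construct $N_*$ so that each term on the left can be read from three blocklengths.

*Step 1: The spectrum.* The construction has stages $h=h_0,h_0^2,h_0^4,\dots$, where $h_0$ is a sufficiently large integer depending on $\alpha$. At stage $h$, list the functions
$$s_{V(\xi)}+t\tau,\qquad |\xi|<h,\quad t\in\{-1,0,1\},$$
in lexicographic order as $s_0,\dots,s_{J-1}$, where $J=3(2^h-1)$. Put
$$\Lambda=2^{h^3},\qquad\Omega=2^{h^4},\qquad\beta=\Omega^{-\alpha}/\Lambda,\qquad w_j=2J+2j+1.$$
We suppress the dependence of these objects on $h$.

Let $\chi_j$ be the symmetric tent of height one on $[(J+j)/\Lambda,(J+j+1)/\Lambda]$, extended with period $1/16$. Over all stages and indices, these intervals lie in $(0,1/16)$ and have disjoint interiors. Define
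$$p(f)=\sum_h\beta\sum_{j<J}\chi_j(f)\,s_j(\Omega w_jf).\tag{4}$$
This function has period $1/16$ and vanishes at $0$. Its supremum norm tends to zero as $h_0$ grows.

Let $N_0$ equal $\frac14$ on $[0,\frac4{16}]$, $\frac12$ on $[\frac5{16},\frac6{16}]$ and $1$ on $[\frac7{16},\frac8{16}]$, with linear interpolation in between. For small $t$, let $a(t)<b(t)$ be the solutions of
$$a+b+(1-t)=\tfrac74,\qquad ab\,(1-t)=\tfrac18.\tag{5}$$
They are given by the quadratic formula and are analytic near $0$, with $a(0)=\frac14$ and $b(0)=\frac12$. On $[0,\frac12]$ set
$$N_*(f)=\begin{cases}a([p(3f)]_+)&f\in[0,\frac1{16}],\\ b([p(3f)]_+)&f\in[\frac5{16},\frac6{16}],\\ 1-p(f)&f\in[\frac7{16},\frac8{16}],\\ N_0(f)&\text{otherwise,}\end{cases}\tag{6}$$
and extend $N_*$ evenly and periodically. The third interval carries the instances. The first two cancel their effect on the capacity. For large $h_0$ we have $1/5\le N_*\le2$, and $N_*<1$ on the first two intervals.

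*Step 2: Regularity and capacity.* By Lemma 4, a term of (4) at stage $h$ has supremum norm $O(h\beta)$ and Lipschitz constant at most $\beta\Omega\,2^{O(h^2)}$. Its $\alpha$-Hölder constant is therefore at most $\beta\Omega^\alpha2^{O(h^2)}\le1$. At most one term is nonzero at any point, so $p$ and $N_*$ are $\alpha$-Hölder.

To evaluate $p$ within $2^{-M}$, only stages with $\alpha h^4\le M+O(1)$ are needed. Their sum has Lipschitz constant $2^{O(M)}$. At a dyadic point, the only term that can be nonzero is located directly and evaluated by Lemma 4. Hence $N_*$ is polynomial time computable.

On an interval of length $1/16$, the functions $p(f)$ and $p(3f)$ have the same distribution. By (5),
$$\langle\min(N_*,1)\rangle=\langle N_0\rangle=\tfrac{29}{64},\qquad
\langle\ln\min(N_*,1)\rangle=\langle\ln N_0\rangle=-\ln2-\tfrac14 .$$
Thus $W(1)=P_*$, the water level is $1$, and $C=\frac12\ln2+\frac18$. This proves the first statement. The second follows from Theorem 1.

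*Step 3: Blocklengths divisible by $\Omega$.* Fix a stage $h$. Let $p_{<h}$ be the sum of the earlier stages, and put
$$\tilde p(f,u)=p_{<h}(f)+\beta\sum_{j<J}\chi_j(f)s_j(w_ju).$$
For $f\in[0,\frac12]$, define $F(f,u)$ by (6), with $p(f)$ replaced by $\tilde p(f,u)$ and $p(3f)$ by $\tilde p(3f,3u)$. Extend it by $F(-f,-u)=F(f,u)$ and periodicity. This is consistent, because $F$ does not depend on $u$ at $f=0$ and $f=\frac12$.

The preceding stage, if any, is $\sqrt h$, so $p_{<h}$ has Lipschitz constant $2^{O(h^2)}$. The current stage contributes $O(h\beta\Lambda)$ to the Lipschitz constant in $f$. Hence $F$ is $\Lambda$-Lipschitz in $f$. The later stages give
$$|N_*(f)-F(f,\Omega f)|=O(2^{-\alpha h^8}).$$

For a fixed Lipschitz function $g$ on $[1/5,2]$, define
$$\Theta_g(m)=\int_0^1\operatorname{tr}g\big(T_m(F(f,\cdot))\big)\,df,\qquad\eta=\sqrt{\Lambda/\Omega}.$$
Lemma 2 and Weyl's inequality yield, uniformly in $m\ge1$,
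$$\frac1{m\Omega}\operatorname{tr}g\big(T_{m\Omega}(N_*)\big)=\frac{\Theta_g(m)}m+O(\eta).\tag{7}$$

The function $F(f,\cdot)$ is constant except for $f$ in a set of measure $O(J/\Lambda)$, where its oscillation is $O(h\beta)$. Consequently $\Theta_g(m)/m$ varies by only $O(h\beta J/\Lambda)$ as $m$ ranges over all positive integers. Take $g(t)=[1-t]_+$. By Szegő's theorem [11], the left side of (7) tends to $W(1)=P_*$ as $m\to\infty$. Therefore, for every $m$,
$$W_{m\Omega}(1)-P_*=O(h\beta J/\Lambda+\eta).$$
Insert this into (2), and use (7) with $g=\psi$. We obtain
$$2mC_{m\Omega}=mP_*+\Theta_\psi(m)+O\big(m\eta+m(h\beta J/\Lambda)^2\big).\tag{8}$$

*Step 4: Isolating one instance.* Let $G$ be $1$-periodic and let $w$ be a positive integer. Write $m=qw+r$ with $0\le r\le w$. Sorting the indices modulo $w$ splits $T_m(G(w\,\cdot))$ into $r$ copies of $T_{q+1}(G)$ and $w-r$ copies of $T_q(G)$. So the second difference of $m\mapsto\operatorname{tr}\psi(T_m(G(w\,\cdot)))$ vanishes unless $w\mid m$. At $m=qw$ it equals the second difference of $q\mapsto\operatorname{tr}\psi(T_q(G))$.

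Every nonconstant $F(f,\cdot)$ has this form, with $w=w_i$ on the third interval of (6) and $w=3w_i$ on the first two. Put $m_j=Kw_j$. The $w_i$ are distinct odd numbers whose ratios are less than $2$, and $K$ is a power of two. Hence no $3w_i$ divides $m_j$, and $w_i$ divides $m_j$ only for $i=j$.

Thus $\Delta^2\Theta_\psi(m_j)$ receives contributions only from the support of $\chi_j$ in $[\frac7{16},\frac12]$ and from its mirror image. On the former, $F(f,u)=1-\beta\chi_j(f)s_j(w_ju)$. Reflection transposes the Toeplitz matrices, so the two contributions are equal. We have $\psi(1-t)=\frac12[t]_+^2+O(|t|^3)$, and the square of one tent has integral $1/(3\Lambda)$. It follows that
$$\Delta^2\Theta_\psi(m_j)=\frac{\beta^2}{3\Lambda}\big(D(s_j)+O(Kh^3\beta)\big).\tag{9}$$

*Step 5: The reduction.* Let $\delta>2\alpha$, and let $\tilde C_n$ approximate either $C_n$ or $R_n$ within $n^{-\delta}$. By Lemma 1, in both cases
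$$\tilde C_{m\Omega}=C_{m\Omega}+O(\Omega^{-\delta}+\eta).$$
We have $m_j,J\le2^{O(h^2)}$ and $\Lambda/\beta^2=\Lambda^3\Omega^{2\alpha}$. Equations (8) and (9) give
$$\left|\frac{3\Lambda}{\beta^2}\,\Delta^2\big(m\mapsto2m\tilde C_{m\Omega}\big)(m_j)-D(s_j)\right|
\le2^{O(h^2)}\left(\beta+\frac1\Lambda+\Lambda^{7/2}\Omega^{2\alpha-1/2}+\Lambda^3\Omega^{2\alpha-\delta}\right).$$
Since $2\alpha<\min(\delta,1/2)$, the right side is at most $2^{-h^3+O(h^2)}$ for large $h$. It is therefore less than $\tau^2/8$ once $h$ exceeds a constant depending on $\alpha$, $\delta$ and $\varepsilon$.

Given a formula $\xi$, choose the first stage $h$ that exceeds both $|\xi|$ and this constant. Then $h\le|\xi|^2+O(1)$. Nine queries, at blocklengths with $O(h^4)$ binary digits, determine the left side of (3) for $V(\xi)$ within $\tau^2/2$. This decides the formula in polynomial time. The matching upper bounds are those of Theorem 2. ∎

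**Corollary 1.** *For the channel of Theorem 3 and any fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to compute the least blocklength at which $k$ bits can be transmitted, given $k$ in binary.*

*Proof.* Appending a zero to every codeword shows that $\mathcal M_n$ is nondecreasing. The least blocklength for $k$ bits therefore tells us whether $\mathcal M_n\ge2^k$. Bisection over $k=O(n)$ finds $\lfloor\log_2\mathcal M_n\rfloor$, and hence $R_n$ within $1/n$. Apply Theorem 3 with $\delta=1$. ∎

*Remark 1.* For large $h_0$ we have $P_*>\langle N_*\rangle$. The signal power thus exceeds the noise power, which is the power condition imposed in [1]. This condition does not force the whole band to be used. That happens when $P\ge\max N-\langle N\rangle$, and then Theorem 2 rules out PSPACE-hardness of its two tasks unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

*Remark 2.* For the best rate at accuracies $n^{-\delta}$ with $\delta<1/2$, the restriction $\alpha<1/4$ is necessary. If $N$ is $\frac14$-Hölder, Theorem 1 gives $R_n=C+O(n^{-1/2})$, and the task is no harder than computing $C$.

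## VI. Discussion

The two quantities studied in [1], the capacity and the capacity-achieving p.s.d., do not control the complexity of the channel at finite blocklength. Both are easy for $N_*$ at power $P_*$. Nevertheless, for $2\alpha<\delta<1/2$, its best rates can be approximated within $n^{-\delta}$ in time polynomial in $\log n$ if and only if $\mathrm P=\mathrm{PSPACE}$. This answers Question 1. The hardness occurs at accuracies much coarser than $n^{-1/2}$, the order of the usual dispersion term [5].

For Question 2, the threshold exponent for $\alpha$-Hölder spectra with rational $\alpha<1/4$ is $\delta=2\alpha$. We have not treated the endpoint itself, upper bounds for $R_n$ when $\delta\ge1/2$, or lower bounds for high precision computation of $C_n$ when the p.s.d. is infinitely differentiable.

## Appendix

We use two standard perturbation bounds [17]. By Weyl's inequality, the ordered eigenvalues of two Hermitian matrices differ by at most the operator norm of their difference, and the same holds for singular values of arbitrary matrices. By the Hoffman–Wielandt inequality, the Euclidean distance between the ordered eigenvalue lists is at most the Frobenius norm $\|\cdot\|_{\mathrm F}$ of the difference.

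The first lemma is a standard coding estimate. We include it because no smoothness of $N$ may be assumed.

**Lemma 1.** *For a continuous strictly positive $N$, $P>0$ and $\varepsilon\in(0,1)$, we have $R_n=C_n+O(n^{-1/2})$.*

*Proof.* After an orthogonal change of coordinates, the noise components are independent with variances $\lambda_i\in[\min N,\max N]$. Put $p_i=[L_n-\lambda_i]_+$. The log-likelihood ratio of the output against $\prod_i\mathcal N(0,\lambda_i+p_i)$ is
$$\imath(x;Y)=nC_n+\sum_i\left(\frac{(x_i+Z_i)^2}{2(\lambda_i+p_i)}-\frac{Z_i^2}{2\lambda_i}\right).$$
We have $\lambda_i+p_i\ge L_n$, with equality when $p_i>0$. So for $\|x\|^2\le nP$ its mean is at most $nC_n$, and its variance is $O(n)$. Splitting each decoding region according to whether $\imath>\gamma$ gives
$$1-\varepsilon\le\sup_{\|x\|^2\le nP}\Pr[\imath(x;Y)>\gamma]+e^\gamma/\mathcal M_n.$$
Taking $\gamma=nC_n+c\sqrt n$ with a large constant $c$ and applying Chebyshev's inequality proves the upper bound.

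For the lower bound we use Feinstein's lemma with an input constraint [16, Ch. 8]. For any input law with information density $\imath$, any $\gamma$ and any $\mathcal M$, it gives a code of size $\mathcal M$ that meets the power constraint and has error probability at most
$$\Pr[\imath(X;Y)\le\gamma]+\Pr[\|X\|^2>nP]+\mathcal Me^{-\gamma}.$$
Use the Gaussian water pouring input for power $P-c/\sqrt n$. The derivative of $C_n$ in the power is at most $1/(2\min N)$, so $\imath$ has mean $nC_n-O(\sqrt n)$. Both $\imath$ and $\|X\|^2$ have variance $O(n)$. Take $\gamma$ to be $c\sqrt n$ below this mean, and $\mathcal M=\lfloor\varepsilon e^\gamma/3\rfloor$. For large $c$ and $n$, each of the three terms is at most $\varepsilon/3$. ∎

The next lemma is a Szegő formula for a function with one slow and one fast variable.

**Lemma 2.** *Let $F(f,u)$ be continuous, $1$-periodic in both variables and $\ell$-Lipschitz in $f$, with values in an interval $\mathcal I\subseteq[0,2]$. Let $g$ be $1$-Lipschitz on $\mathcal I$. Let $m$ and $\Omega\ge\ell$ be positive integers, and put $F_\Omega(f)=F(f,\Omega f)$. Then, with an absolute implied constant,*
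$$\frac1{m\Omega}\operatorname{tr}g\big(T_{m\Omega}(F_\Omega)\big)=\int_0^1\frac1m\operatorname{tr}g\big(T_m(F(f,\cdot))\big)\,df+O\big(\sqrt{\ell/\Omega}\big).$$

*Proof.* For $u\in[0,1)$, define $\Omega\times\Omega$ Hermitian matrices by
$$X(u)_{ab}=\frac1\Omega\sum_{k=0}^{\Omega-1}F\Big(\frac{k+u}\Omega,u\Big)e\Big(-\frac{(a-b)(k+u)}\Omega\Big),$$
$$Y(u)_{ab}=\frac1\Omega\sum_{k=0}^{\Omega-1}F\Big(\frac k\Omega,u\Big)e\Big(-\frac{(a-b)k}\Omega\Big).$$
The substitution $f=(k+u)/\Omega$ shows that $T_{m\Omega}(F_\Omega)$ is the block Toeplitz matrix $T_m(X)$. The matrices $Y(u)$ are circulant, so the discrete Fourier transform takes $T_m(Y)$ to $\bigoplus_kT_m(F(k/\Omega,\cdot))$.

Fix $u$ and write $Y(u)_{ab}=c_{a-b}$, where $c_j$ has period $\Omega$. Sum over a set of residues with $|j|\le\Omega/2$. Parseval's identity gives $\sum|c_j|^2\le4$. Applied to first differences, together with $|e(j/\Omega)-1|\ge4|j|/\Omega$, it gives $\sum j^2|c_j|^2\le\ell^2/16$. Hence $\sum|j||c_j|^2\le\ell/2$.

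Replacing $F((k+u)/\Omega,u)$ by $F(k/\Omega,u)$ changes $X(u)$ by at most $\ell/\sqrt\Omega\le\sqrt\ell$ in Frobenius norm. The resulting matrix has entries $c_{a-b}\,e(-(a-b)u/\Omega)$. Of the $\Omega$ pairs with $a-b\equiv j$, all but $|j|$ have $a-b=j$. Its squared Frobenius distance from $Y(u)$ is therefore at most
$$\sum_j|c_j|^2\big(4\pi^2j^2/\Omega+4|j|\big)=O(\ell).$$
By Bessel's inequality,
$$\|T_m(X)-T_m(Y)\|_{\mathrm F}^2\le m\int_0^1\|X(u)-Y(u)\|_{\mathrm F}^2\,du=O(m\ell).$$
By the Hoffman–Wielandt and Cauchy–Schwarz inequalities, the two normalized traces of $g$ differ by $O(\sqrt{\ell/\Omega})$. Replacing the average over $k$ by the integral over $f$ costs at most $\ell/\Omega$. ∎

We now express the value of a game through the signs of eigenvalues.

**Lemma 3.** *Let $V$ be a game tree with adjacency matrix $A$ and with $\nu$ winning vertices. Let $\Pi$ be the coordinate projection onto the root, and let $r\in\{0,1,2\}$. The number of negative eigenvalues of $A-r\Pi$ is $\nu+1$ if $r>0$ and the root is losing, and $\nu$ otherwise. Every nonzero eigenvalue has modulus at least $1/(3|V|)$.*

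*Proof.* Process the winning vertices in order of decreasing depth. At a winning vertex $v$, choose a losing child $u$. All children of $u$ are winning and have already been deleted. The only nonzero entry in row $u$ is therefore a $1$ in column $v$. Use it to clear the rest of row and column $v$ by a congruence. This splits off $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and leaves the other entries unchanged. Delete $u$ and $v$.

After $\nu$ steps only losing vertices remain, and no two of them are adjacent. The remaining matrix is zero, except for an entry $-r$ if the root is losing. Sylvester's law of inertia gives the first claim.

Since a tree is bipartite, we may write $A=\left(\begin{smallmatrix}0&B\\B^{\mathsf T}&0\end{smallmatrix}\right)$. A minor of $B$ has at most one nonzero term, because two distinct perfect matchings would produce a cycle. Hence all minors of $A$ lie in $\{0,\pm1\}$, and those of $A-r\Pi$ are integers of modulus at most $3$. If $A-r\Pi$ has rank $k\ge1$, Cramer's rule shows that a nonsingular $k\times k$ submatrix has an inverse of norm at most $3k$. The $k$th singular value of $A-r\Pi$ is at least that of the submatrix, and so at least $1/(3k)$. ∎

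The last lemma realizes these three matrices in three consecutive sections of one Toeplitz matrix.

**Lemma 4.** *Let $h$ be sufficiently large, and put*
$$Q=2^{h+1},\qquad\kappa=Q^{-4},\qquad d=\kappa^{-2h-2},\qquad K=4d,\qquad\tau=\kappa/(8Q).$$
*For each game tree $V$ of depth at most $h$ there is a real $1$-periodic function $s_V$ with the following properties. All implied constants are absolute.*

1. *$\|s_V\|_\infty=O(h)$, and $s_V$ has Lipschitz constant $O(hK)$.*
2. *Given a membership test for $V$, one can evaluate $s_V$ at a dyadic point within $2^{-M}$ in time polynomial in $h$, $M$ and the length of the point.*
3. *For $q\in\{K-1,K,K+1\}$, the matrix $T_q(s_V)$ has no eigenvalue in $[-\tau,\tau]$. Moreover, (3) holds.*

*Proof.* To a word $v$ assign
$$y_v=\kappa^{2|v|+1},\qquad x_v=\sum_{j=1}^{|v|}v_j\kappa^{2j-1},\qquad\zeta_v=y_v+ix_v,\qquad z_v=e^{-\zeta_v}.$$
The children of $v$ thus have coordinates $x_v\pm y_v$ and $\kappa^2y_v$. If neither of $v,w$ is a prefix of the other, and $u$ is their longest common prefix, then
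$$|x_v-x_w|\ge2y_u\Big(1-\frac{\kappa^2}{1-\kappa^2}\Big)\ge y_u.\tag{10}$$
Let $t_v(f)$ be the distance from $2\pi f+x_v$ to $2\pi\mathbb Z$. Define
$$\phi_v(f)=\frac{1-|z_v|^2}{1-z_ve(-f)},\qquad\omega_v(f)=\Big[1-\frac{\kappa^2t_v(f)}{y_v}\Big]_+,$$
$$s_V(f)=2\operatorname{Re}\Big(e(Kf)\sum_{v\in V}\omega_v(f)\phi_v(f)\Big)-1+\frac\kappa{6Q}.$$

*Size and evaluation.* Call $v$ active at $f$ if $\omega_v(f)>0$, that is, if $t_v(f)<\kappa^{2|v|-1}$. By (10), at most two words of each length are active. Moreover $|\phi_v|\le2$, and both $\phi_v$ and $\omega_v$ have Lipschitz constant $O(1/y_v)=O(K)$. This proves the first statement.

The parent of an active word is active. We can therefore descend from the root, using an approximate comparison that keeps every active word and discards every word with $t_v>2\kappa^{2|v|-1}$. By (10), only $O(1)$ words are kept at each level. Summing the terms of those that belong to $V$ proves the second statement.

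*Reduction to a Hankel matrix.* Put $c_j=\sum_{v\in V}(1-|z_v|^2)z_v^j$, so that $\sum_v\phi_v(f)=\sum_{j\ge0}c_je(-jf)$. Since $|V|<Q$,
$$\sum_{j\ge d}|c_j|\le2Qe^{-1/\kappa}=O(Q\kappa^2).\tag{11}$$
Also $t_v|\phi_v|=O(y_v)$, so $|(1-\omega_v)\phi_v|=O(\kappa^2)$. Consequently, uniformly in $f$,
$$s_V=s^\circ-1+\frac\kappa{6Q}+O(Q\kappa^2),\qquad s^\circ(f)=2\operatorname{Re}\sum_{j<d}c_j\,e((K-j)f).\tag{12}$$

Let $q=K+1-r$ with $r\in\{0,1,2\}$. On and below the diagonal, $T_q(s^\circ)$ vanishes except in row $q-1-j$ and column $k$ with $j+k+r<d$, where the entry is $c_{j+k+r}$. These row and column indices form disjoint sets, because $q\ge2d$. The nonzero eigenvalues of $T_q(s^\circ)$ are therefore plus and minus the nonzero singular values of this corner. By (11), the corner, padded with zeros, differs by $O(Q\kappa^2)$ in operator norm from
$$H_r=[c_{j+k+r}]_{j,k\ge0}=EZ^rE^{\mathsf T}.$$
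Here $Z=\operatorname{diag}(z_v)$, and $E$ has the unit columns $\sqrt{1-|z_v|^2}\,(z_v^j)_{j\ge0}$, $v\in V$.

*The singular values.* Write $G=E^*E=I+\Gamma$. The diagonal of $\Gamma$ is zero. Since $|\zeta_v|=O(\kappa)$, for $v\ne w$ we have
$$\Gamma_{vw}=\frac{\sqrt{(1-|z_v|^2)(1-|z_w|^2)}}{1-\bar z_vz_w}=\frac{2\sqrt{y_vy_w}}{\bar\zeta_v+\zeta_w}\,\big(1+O(\kappa)\big).$$
Let $u$ be the longest common prefix of $v$ and $w$. Then $|\bar\zeta_v+\zeta_w|\ge y_u$. This follows from the real part if $u\in\{v,w\}$, and from (10) otherwise. Hence
$$\Gamma_{vw}=O\big(\kappa^{|v|+|w|-2|u|}\big),$$
and the exponent is the distance between $v$ and $w$ in the tree. If $w$ is a child of $v$, then
$$\Gamma_{vw}=\frac{2\kappa}{1+\kappa^2\pm i}\big(1+O(\kappa)\big)=\kappa(1\mp i)+O(\kappa^2).$$
In operator norm we therefore have $\Gamma=O(Q\kappa)$ and
$$\tfrac12(\Gamma+\Gamma^{\mathsf T})=\kappa A+O(Q\kappa^2).$$

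Write $E=UG^{1/2}$ with an isometry $U$. The nonzero singular values of $H_r$ are those of
$$G^{1/2}Z^r(G^{1/2})^{\mathsf T}=I+\kappa(A-r\Pi)-ir\operatorname{diag}(x_v)+O(Q^2\kappa^2),$$
where we used $\operatorname{diag}(y_v)=\kappa\Pi+O(\kappa^3)$. Multiplication by the unitary matrix $\operatorname{diag}(e^{irx_v})$ removes the imaginary term, up to an error of the same order. These singular values are thus $1+\kappa\mu+O(Q^2\kappa^2)$, where $\mu$ runs through the eigenvalues of $A-r\Pi$.

*Conclusion.* Note that $Q^2\kappa^2=\kappa Q^{-2}$. By (12), the matrix $T_q(s_V)$ has $|V|$ eigenvalues of the form
$$\kappa\Big(\mu+\frac1{6Q}+O(Q^{-2})\Big),$$
and all its other eigenvalues are below $-1/2$. By Lemma 3, either $\mu\ge0$ or $\mu\le-1/(3Q)$. For large $h$ the displayed eigenvalue exceeds $\tau$ in the first case and is below $-\tau$ in the second. This proves the spectral gap.

Let $\pi_q$ be the number of positive eigenvalues of $T_q(s_V)$. Let $\sigma=1$ if the root is losing and $\sigma=0$ otherwise. Lemma 3 gives
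$$\pi_{K+1}=|V|-\nu,\qquad\pi_K=\pi_{K-1}=|V|-\nu-\sigma.$$
Because of the gap, $t\mapsto\operatorname{tr}[T_q(s_V+t)]_+^2$ is a polynomial of degree at most two on $[-\tau,\tau]$, in which $t^2$ has coefficient $\pi_q$. The left side of (3) is therefore $2\tau^2(\pi_{K+1}-2\pi_K+\pi_{K-1})=2\tau^2\sigma$. ∎
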